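\documentclass[a4paper,12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Cas}{\mathcal{C}}

\begin{document}

\title{Total Variation Universality of the Sample Spectrum and Whole Eigenvectors in the Spiked Population Model with Gaussian-Smoothed Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ i.i.d.\ observations in $\R^p$ with $N/p\to\gamma^2\in(1,\infty)$. An observation consists of a fixed number of factors, with all moments finite, and an independent isotropic noise vector. It is measured with a Gaussian error of fixed, arbitrarily small variance. The noise coordinates may be dependent: we assume a Poincar\'e inequality with polylogarithmic constant, which every isotropic log-concave law satisfies. Our object is the joint law of all $p$ sample eigenvalues and all coordinates of any fixed number of sample eigenvectors. Suppose that the factors are symmetric, or that the third moments of the noise vanish. Then, up to $N^{-1/4+\epsilon}$ in total variation, this law is invariant under rotations of the noise coordinates, and it depends on the noise through one number only, the variance of its squared length. As a corollary, log-concave noise can then be replaced by noise with i.i.d.\ coordinates. Without any symmetry, the law depends on the noise only through its first four moment tensors, up to the same error. The spikes may be subcritical, critical, supercritical or repeated.
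\end{abstract}

\section{Introduction}\label{sec1}

Let $x_1,\dots,x_N\in\R^p$ be i.i.d.\ observations, let $X\in\R^{N\times p}$ have them as rows, and put $S_N:=X^TX/N$. We consider observations of the form
\begin{equation}\label{model}
x_i=(\xi_i,\eta_i)+\sigma g_i,\qquad \xi_i\in\R^r,\quad \eta_i\in\R^q,\quad q=p-r,
\end{equation}
where $\xi_i,\eta_i,g_i$ are independent and $g_i\sim\mathcal N(0,I_p)$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $N/p\to\gamma^2\in(1,\infty)$, and $r\ge0$ and $\sigma>0$ are fixed.
\item[(A2)] The factor vector $\xi$ has a fixed law with mean zero and all moments finite.
\item[(A3)] The noise vector $\eta$ has mean zero and covariance $I_q$. For all smooth $f$,
\[
\Var f(\eta)\le C_P\,\E\|\nabla f(\eta)\|^2,\qquad C_P\le(\log N)^{C_0},
\]
with $C_0$ fixed.
\end{itemize}

The population covariance is a rank $r$ perturbation of $(1+\sigma^2)I_p$, so this is Johnstone's spiked model \cite{J}. No condition is placed on the sizes or multiplicities of the spikes. Assumption (A3) involves no independence or symmetry of the coordinates. By Klartag's bound $C_P\le C\log q$ \cite{K}, it holds for every isotropic log-concave law, for instance the uniform law on any isotropic convex body.

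Write $\Lambda$ for the ordered list of all $p$ eigenvalues of $S_N$. Fix $k\ge0$ and any set $I$ of $k$ indices, which may depend on $N$ and may refer to outliers, to an edge or to the bulk. Let
\[
V=\begin{pmatrix}V_\xi\\ V_\eta\end{pmatrix},\qquad V_\xi\in\R^{r\times k},\quad V_\eta\in\R^{q\times k},
\]
contain the corresponding unit eigenvectors, with independent random signs. We call $(\Lambda,V)$ the \emph{output}. It is the scree plot together with the loadings.

Much is known when the noise coordinates are i.i.d. The phase transition and the limits of the outliers are due to Baik, Ben Arous and P\'ech\'e \cite{BBP} and Baik and Silverstein \cite{BS}. Bai and Yao \cite{BY} found the fluctuations of one pack of outliers. Shi \cite{S} found the joint fluctuations of all packs and, for simple spikes, of $V_\xi$ and the angles. He allowed dependent factors, and observed that only four of their moments matter. For Gaussian data, Paul \cite{P} showed that the noise part of an eigenvector has an exactly uniform direction. For non-Gaussian independent entries, finitely many projections of eigenvectors are treated in \cite{BKYY,BDWW}.

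For dependent coordinates, the Mar\v{c}enko--Pastur law is proved in \cite{BZ,PP}. Local laws and Tracy--Widom limits have been obtained for log-concave vectors and under concentration of quadratic forms \cite{BX,FMPW,CL,A1,A2}. These limit theorems describe finitely many statistics at a time. In another direction, Chen and Li \cite{ChLi} compare whole spectra of symmetric matrices in total variation, after Gaussian smoothing, under a low-degree hypothesis.

We ask how much of the dependence in the noise can be seen in the entire output, by any statistic at all. Under a mild symmetry condition the answer is a single number, the \emph{thin-shell width}
\[
w(\eta):=q^{-1}\Var\|\eta\|^2 .
\]
It equals $2$ for Gaussian noise. To our knowledge, no earlier result describes whole eigenvectors in total variation for a general class of dependent noise.

The proof replaces one observation at a time, in the spirit of Lindeberg's method and the four moment theorem of Tao and Vu \cite{TV}. The Poincar\'e inequality gives a cumulant expansion for a whole row, as in the theory of higher-order Stein kernels \cite{F}. The main new ingredient is an estimate for derivatives of the law of the output. It says that the output sees one observation only through its projections on generic directions.

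\begin{definition}
An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon>0$ we have $|A|\le N^\epsilon B$ with overwhelming probability. All such bounds are uniform in the indices involved and in noise laws satisfying (A3).
\end{definition}

Subsections \ref{sec1.1} and \ref{sec1.2} state the results for eigenvalues and for eigenvectors. They are proved in Sections \ref{sec2} and \ref{sec3}. Both sections use the derivative estimate, whose proof in Section \ref{sec4} can be read separately. Section \ref{sec5} concludes.

\subsection{Main result for eigenvalues}\label{sec1.1}

Let $\eta$ and $\eta'$ be two noise laws satisfying (A3). Let $(\Lambda,V)$ and $(\Lambda',V')$ be their outputs, with the same $\xi$, $\sigma$ and $I$. We call $\xi$ \emph{symmetric} if $-\xi$ has the same law as $\xi$. This includes the null case $r=0$.

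\begin{theorem}\label{thm1}
Assume (A1)--(A3). Suppose that $\xi$ is symmetric or that $\E\eta^{\otimes3}=\E\eta'^{\otimes3}$. Then
\[
\TV\big((\Lambda,V_\xi),(\Lambda',V'_\xi)\big)\prec N^{-1/4}+|w(\eta)-w(\eta')|.
\]
\end{theorem}

\begin{remark}
The dependence on $w$ is real. The trace of $S_N$ is asymptotically normal, with variance $(q/N)(w+4\sigma^2+2\sigma^4)+o(1)$.
\end{remark}

\subsection{Main result for eigenvectors}\label{sec1.2}

\begin{theorem}\label{thm2}
Assume (A1)--(A3). Suppose that $\xi$ is symmetric or that $\E\eta^{\otimes3}=0$. Let $R$ be Haar distributed on $SO(q)$ and independent of the data. Then
\[
\TV\big((\Lambda,V_\xi,V_\eta),(\Lambda,V_\xi,RV_\eta)\big)\prec N^{-1/4}.
\]
\end{theorem}

\begin{remark}
For $k=1$, the direction of $V_\eta$ can thus be coupled to equal, with probability $1-N^{-1/4+\epsilon}$, a uniform point of the sphere that is independent of $V_\xi$ and of the whole spectrum. So Paul's Gaussian theorem survives in total variation, although the law of $\eta$ may have no symmetries.
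\end{remark}

Together, the two theorems reduce the whole output to the i.i.d.\ case.

\begin{corollary}\label{cor}
Assume (A1)--(A3). Suppose that $\xi$ is symmetric or that $\E\eta^{\otimes3}=\E\eta'^{\otimes3}=0$. Then
\[
\TV\big((\Lambda,V),(\Lambda',V')\big)\prec N^{-1/4}+|w(\eta)-w(\eta')|.
\]
Suppose also that $w(\eta)$ is bounded, as it is for log-concave noise. Then there is a model with the same factor coordinates, and with i.i.d., symmetric, uniformly sub-Gaussian noise coordinates, whose output is within $O_\prec(N^{-1/4})$ of $(\Lambda,V)$ in total variation.
\end{corollary}

\begin{remark}
Under the hypotheses of the corollary, any limit theorem for a function of the output that holds uniformly over such i.i.d.\ noise also holds for the dependent noise. No continuity of the function is needed.
\end{remark}

Our last result is a four moment principle that needs no symmetry.

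\begin{theorem}\label{thm3}
Assume (A1)--(A3). If $\E\eta^{\otimes m}=\E\eta'^{\otimes m}$ for $m=3,4$, then
\[
\TV\big((\Lambda,V),(\Lambda',V')\big)\prec N^{-1/4}.
\]
\end{theorem}

\section{Asymptotic behavior for eigenvalues}\label{sec2}

Let $Z=(\Xi,H)$ be the matrix with rows $(\xi_i,\eta_i)$. From now on the independent vectors $\eta_i$ may have different laws, each satisfying (A3). For a measurable function $\phi$ of the output with $|\phi|\le1$, put
\[
\Phi(Z):=\E[\phi(\Lambda,V)\mid Z].
\]
The Gaussian error makes $\Phi$ smooth, and its derivative tensor of any fixed order has bounded Frobenius norm. All estimates below are uniform in $\phi$.

For a tensor $T$ on $\R^q$, let $T(y_1,\dots,y_l,\cdot)$ be its contraction with $l$ vectors. Let $\|T\|_{\op}$ be the largest operator norm among the matrices obtained by splitting its slots into two nonempty groups. Then $\|T\|_F\le\sqrt q\,\|T\|_{\op}$. We identify a symmetric tensor with the polynomial $T(y)=T(y,\dots,y)$. We write $\nabla_i$ for the gradient in $\eta_i$, so that $T(\nabla_i)$ is a differential operator with constant coefficients.

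The following derivative estimate is proved in Section \ref{sec4}.

\begin{theorem}\label{key}
There is a random family $\mathcal V$ of $p+k$ vectors in $\R^q$, of norm $O_\prec(1)$, with the following properties. Here $T$ is a tensor of fixed order $d$, the $y_l$ range over $\mathcal V$, and $[T]:=\max|T(y_1,\dots,y_d)|$.
\begin{itemize}
\item[(a)] Let $T$ depend only on $H$ and on an auxiliary variable $\Omega$ independent of the data and of $\mathcal V$. Suppose that $\|T\|_F\le N^C$ and $[T]\prec\delta_N$, where $\delta_N\ge N^{-C}$ is deterministic. Then, for any rows $i_1,\dots,i_d$,
\[
T(\nabla_{i_1},\dots,\nabla_{i_d})\Phi(Z)=\E[\Gamma\,\phi(\Lambda,V)\mid Z,\Omega],
\]
where $\Gamma$ does not depend on $\phi$, $\Gamma\prec\delta_N$ and $\E\Gamma^2\le N^{C'}$.
\item[(b)] If $T$ depends only on $H$, then $\|T(y_1,\dots,y_l,\cdot)\|_F\prec N^{-l/4}\|T\|_F$. For $l=1$ the bound improves to $N^{-1/2}\|T\|_F$.
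\item[(c)] If $T$ is deterministic and $\|T\|_{\op}\prec1$, then
\[
\|T(y_1,\dots,y_{d-1},\cdot)\|\prec N^{-(d-1)/4}\quad(d\ge3),\qquad [T]\prec N^{-d/4}\quad(d\ge5).
\]
\end{itemize}
\end{theorem}

In the setting of (a), for all $\epsilon$ and $D$ and large $N$,
\begin{equation}\label{use}
\E\big|T(\nabla_{i_1},\dots,\nabla_{i_d})\Phi\big|\le N^\epsilon\delta_N\,\E|\phi|+N^{-D}.
\end{equation}
We will often use that $[T\otimes T']\le[T][T']$, and that symmetrizing a tensor does not increase $[\,\cdot\,]$.

\subsection{Properties of the cumulants}

Let $\kappa_m$ be the $m$-th cumulant tensor of a vector $\eta$ satisfying (A3). Iterating the Poincar\'e inequality shows that
\begin{equation}\label{iter}
\|F\|_{L^2}\le C_P^{K/2}\|\nabla^KF\|_{L^2}\qquad\text{if }\E\nabla^mF(\eta)=0\text{ for all }0\le m<K.
\end{equation}
This holds also for vector-valued $F$.

\begin{lemma}\label{cum}
For each fixed $m\ge2$ we have $\|\kappa_m\|_{\op}\prec1$.
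\end{lemma}

\begin{proof}
Let $\mathcal K$ be the cumulant generating function. For a tensor $A$ of order $j\ge1$, define the Appell polynomial
\[
P_A(x):=\big\langle A,\nabla_\lambda^j\,e^{\langle\lambda,x\rangle-\mathcal K(\lambda)}\big|_{\lambda=0}\big\rangle .
\]
Its derivatives of order less than $j$ have mean zero, so (\ref{iter}) gives $\|P_A\|_{L^2}\le j!\,C_P^{j/2}\|A\|_F$.

Let $B$ have order $m-j\ge1$. Differentiating $\exp(\mathcal K(\lambda+\lambda')-\mathcal K(\lambda)-\mathcal K(\lambda'))$ gives
\[
\E P_AP_B=\sum_\pi\Big\langle\bigotimes_{J\in\pi}\kappa_{|J|},\,A\otimes B\Big\rangle,
\]
where $\pi$ runs over partitions of the $m$ slots in which every block meets both groups. A term with at least two blocks is at most $\prod_J\|\kappa_{|J|}\|_{\op}\|A\|_F\|B\|_F$. The remaining term is $\langle\kappa_m,A\otimes B\rangle$. Induction on $m$ finishes the proof.
\end{proof}

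By Theorem \ref{key}(c),
\begin{equation}\label{sizes}
[\kappa_3]\prec N^{-1/2},\qquad[\kappa_4]\prec N^{-3/4},\qquad[\kappa_m]\prec N^{-5/4}\quad(m\ge5).
\end{equation}

We need two deformations of a row. First, fix $i$, and let $\E_s$ denote expectation when $\eta_i$ is replaced by $\sqrt s\,\eta_i+\sqrt{1-s}\,g$, with $g$ an independent standard Gaussian vector. This law still satisfies (A3). Second, for an antisymmetric $q\times q$ matrix $\Omega$ with $\|\Omega\|\le1$, put
\[
(L_\Omega T)(y):=\langle\Omega y,\nabla T(y)\rangle .
\]

\begin{lemma}\label{expand}
Let $\kappa_m$ be the cumulants of $\eta_i$. Let $\mathcal D$ be a differential operator in the noise entries, of fixed order, with constant coefficients bounded by $N^C$. For every $D$ there is $K$ such that
\begin{align}
\frac{d}{ds}\E_s\mathcal D\Phi&=\sum_{m=3}^K\frac{(s^{m/2})'}{m!}\,\E_s\,\kappa_m(\nabla_i)\mathcal D\Phi+O(N^{-D}),\label{exp1}\\
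\E\langle\Omega\eta_i,\nabla_i\rangle\mathcal D\Phi&=-\sum_{m=3}^K\frac1{m!}\,\E\,(L_\Omega\kappa_m)(\nabla_i)\mathcal D\Phi+O(N^{-D}).\label{exp2}
\end{align}
\end{lemma}

\begin{proof}
For a smooth vector field $F$ with bounded derivatives, we claim that
\begin{equation}\label{stein}
\Big|\E\langle\eta,F(\eta)\rangle-\sum_{m=2}^K\frac{\langle\kappa_m,\E\nabla^{m-1}F\rangle}{(m-1)!}\Big|\le\sqrt q\,C_P^{K/2}\|\nabla^KF\|_{L^2}.
\end{equation}
The left side vanishes for polynomials of degree less than $K$, by the moment-cumulant formula. Subtract from $F$ the polynomial of degree less than $K$ with the same mean derivatives of orders $0,\dots,K-1$. Then (\ref{stein}) follows from Cauchy--Schwarz and (\ref{iter}).

Let $\Psi(y):=\E[\mathcal D\Phi\mid\eta_i=y]$. Its derivatives are bounded by $N^{C_1}$ up to constants, where $C_1$ does not depend on their order. Apply (\ref{use}) and Theorem \ref{key}(b), with the unit tensor in the direction of $\nabla^{K+1}\Psi(\eta_i)$, multiplied by the coefficient tensor of $\mathcal D$. This tensor depends only on $H$. We get $\E\|\nabla^{K+1}\Psi(\eta_i)\|_F\prec N^{C_1-K/4}$. Hence the $L^2$ norm of $\nabla^{K+1}\Psi$ is smaller than any prescribed power of $N$ when $K$ is large. The same holds under each $\E_s$.

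For (\ref{exp2}), take $F=\Omega^T\nabla\Psi$ in (\ref{stein}). The term $m=2$ vanishes because $\Omega$ is antisymmetric. For (\ref{exp1}), start from
\[
\frac d{ds}\E_s\Psi=\frac1{2\sqrt s}\,\E\big\langle\eta,\nabla\Psi(\sqrt s\,\eta+\sqrt{1-s}\,g)\big\rangle-\frac12\E_s\Delta\Psi ,
\]
average over $g$, and apply (\ref{stein}) in $\eta$. The term $m=2$ cancels the Laplacian.
\end{proof}

\subsection{Formula for replacing one observation}

\begin{lemma}\label{onerow}
With the notation of Lemma \ref{expand},
\[
\E_1\Phi=\E_0\Big(1+\frac{\kappa_3(\nabla_i)}6+\frac{\kappa_4(\nabla_i)}{24}+\frac{\kappa_3(\nabla_i)^2}{72}\Big)\Phi+O_\prec(N^{-5/4}).
\]
If $\xi$ is symmetric, then $\E_0T(\nabla_i)\Phi=0$ for every deterministic tensor $T$ of odd order.
\end{lemma}

\begin{proof}
Integrate (\ref{exp1}) with $\mathcal D=1$. Apply (\ref{exp1}) again with $\mathcal D=\kappa_3(\nabla_i)$, $\kappa_4(\nabla_i)$ and $\kappa_3(\nabla_i)^2$, to move the retained terms to $s=0$. Each discarded term contains some $\kappa_m$ with $m\ge5$, or one of the products $\kappa_3\kappa_4$, $\kappa_4^2$, $\kappa_3^3$. By (\ref{use}) and (\ref{sizes}), it is $O_\prec(N^{-5/4})$.

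Changing the sign of a row does not change $S_N$. So $\E[\Phi\mid\eta_i=y]$ is even in $y$ when $\xi$ is symmetric, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Replace $\eta$ by $\eta'$ one row at a time. At each step, $\E_0$ is the same for the two laws, and so are $\kappa_3$ and $\kappa_4$. By Lemma \ref{onerow}, each of the $N$ steps changes $\E\phi$ by $O_\prec(N^{-5/4})$.
\end{proof}

\subsection{Removing the anisotropic terms and finishing the proof}

From now on $\Omega=\theta\theta'^T-\theta'\theta^T$, where $(\theta,\theta')$ is a uniformly random orthonormal pair in $\R^q$, independent of everything else. The inner product of $\theta$ or $\theta'$ with an independent vector $y$ is $O_\prec(N^{-1/2}\|y\|)$. Hence, for deterministic symmetric $T$,
\begin{equation}\label{LT}
[L_\Omega T]\prec N^{-1}\max_{y_l\in\mathcal V}\|T(y_1,\dots,y_{d-1},\cdot)\|.
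\end{equation}
By Theorem \ref{key}(c),
\begin{equation}\label{Lsizes}
[L_\Omega\kappa_3]\prec N^{-3/2},\qquad[L_\Omega\kappa_m]\prec N^{-7/4}\quad(m\ge4).
\end{equation}
Averaging $L_\Omega^2$ over $\Omega$ gives the Casimir operator of $SO(q)$. On homogeneous polynomials of degree $d$ it is
\[
\Cas T:=-\binom q2\E_\Omega L_\Omega^2T=d(d+q-2)\,T-\|y\|^2\Delta T .
\]

\begin{lemma}\label{ward}
Let $\phi$ depend only on $(\Lambda,V_\xi)$. Let $T$ be a deterministic symmetric tensor with $\|T\|_F\le N^C$ and $\|T(y_1,\dots,y_{d-1},\cdot)\|\prec N^{-3/4}$ for $y_l\in\mathcal V$. Then
\[
q^{-1}\,\E(\Cas T)(\nabla_i)\Phi=O_\prec(N^{-5/4}).
\]
\end{lemma}

\begin{proof}
The function $\Phi$ is unchanged when all the $\eta_j$ are rotated by the same matrix. So $\mathcal R\Phi=0$, where $\mathcal R:=\sum_j\langle\Omega\eta_j,\nabla_j\rangle$. For any polynomial $T'$ we have the commutation relation
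\[
T'(\nabla_i)\mathcal R=\mathcal R\,T'(\nabla_i)-(L_\Omega T')(\nabla_i).
\]
Take $T'=L_\Omega T$ and average over $\Omega$ and the data:
\[
\E(\Cas T)(\nabla_i)\Phi=-\binom q2\sum_{j=1}^N\E\,\langle\Omega\eta_j,\nabla_j\rangle(L_\Omega T)(\nabla_i)\Phi .
\]
Expand each summand by (\ref{exp2}). By (\ref{use}), (\ref{LT}) and (\ref{Lsizes}), it is $O_\prec(N^{-3/2}N^{-7/4})$. The right side is therefore $O_\prec(N^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\phi$ depend only on $(\Lambda,V_\xi)$. We simplify the last two terms of Lemma \ref{onerow}, using Lemma \ref{ward} under $\E_0$.

Let $M:=\sum_j\kappa_4(e_j,e_j,\cdot,\cdot)$. Then $\tr M=q(w-2)$, and $\|M\|_F\prec\sqrt q$ by Lemma \ref{cum}. Theorem \ref{key}(b) gives $\|My\|\prec1$ for $y\in\mathcal V$. Since $\Delta\kappa_4=12M(y)$ and $\Cas(\|y\|^2M)=2q\|y\|^2M-2\|y\|^4\tr M$, we have
\[
\kappa_4(y)=\frac1{4(q+2)}\,\Cas\Big(\kappa_4(y)+\frac6q\|y\|^2M(y)\Big)+\frac{3(w-2)}{q+2}\|y\|^4 .
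\]
The polynomial to which $\Cas$ is applied satisfies the hypothesis of Lemma \ref{ward}.

Next let $T:=\kappa_3(y)^2$ and $b:=\sum_j\kappa_3(e_j,e_j,\cdot)$. Then
\[
6(q+4)\,T=\Cas T+\|y\|^2\big(12\,\kappa_3(y)\langle b,y\rangle+18\,\|\kappa_3(y,y,\cdot)\|^2\big).
\]
Lemma \ref{ward} applies to $T$, because its contractions with five vectors of $\mathcal V$ are $O_\prec(N^{-1})$. Also $\|b\|\prec\sqrt q$, so $\langle b,y\rangle\prec1$ for $y\in\mathcal V$. Hence the last polynomial in the display has $[\,\cdot\,]\prec N^{-1/2}$. It follows that $\E_0\kappa_3(\nabla_i)^2\Phi=O_\prec(N^{-5/4})$.

With $\Delta_i$ the Laplacian in $\eta_i$, Lemma \ref{onerow} now reads
\[
\E_1\Phi=\E_0\Phi+\frac16\E_0\kappa_3(\nabla_i)\Phi+\frac{w-2}{8(q+2)}\,\E_0\Delta_i^2\Phi+O_\prec(N^{-5/4}).
\]
By (\ref{use}), $\E_0\Delta_i^2\Phi=O_\prec(1)$. The third-order term vanishes if $\xi$ is symmetric, and otherwise it is the same for $\eta$ and $\eta'$. Replacing the $N$ rows one at a time proves the theorem.
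\end{proof}

\section{Asymptotic result for eigenvectors}\label{sec3}

Let $\mathsf P$ be the law of the output. The group $SO(q)$ acts on outputs by rotating $V_\eta$. Let $\overline{\mathsf P}$ be the average of $\mathsf P$ over this action. We first show that a rotation in one random plane hardly changes $\mathsf P$, and then pass to the whole group. The noise rows are now i.i.d.

\begin{lemma}\label{plane}
Under the assumptions of Theorem \ref{thm2}, fix $\epsilon,D>0$. For large $N$ there is a function $e(\Omega)\ge0$, with $\E e(\Omega)\le N^{-D}$, such that for every measurable set $A$ and $|u|\le2\pi$,
\[
\mathsf P(e^{u\Omega}A)\le\exp(N^{-3/4+\epsilon})\,\mathsf P(A)+e(\Omega).
\]
\end{lemma}

\begin{proof}
Take $\phi=1_A$. Rotating all noise rows rotates $V_\eta$, so
\[
\frac d{du}\mathsf P(e^{-u\Omega}A)\Big|_{u=0}=N\,\E[\langle\Omega\eta_1,\nabla_1\rangle\Phi\mid\Omega].
\]
Expand the right side by (\ref{exp2}). In this proof an error is called negligible if it does not depend on $A$ and its mean over $\Omega$ is smaller than any prescribed power of $N$.

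By Theorem \ref{key}(a) and (\ref{Lsizes}), the terms with $m\ge4$ contribute at most $N^{-3/4+\epsilon/2}\mathsf P(A)$ plus a negligible error.

The term with $m=3$ is absent if $\E\eta^{\otimes3}=0$. Otherwise $\xi$ is symmetric, and this term vanishes under $\E_0$ by Lemma \ref{onerow}. Interpolate the first row by (\ref{exp1}), with $\mathcal D=(L_\Omega\kappa_3)(\nabla_1)$. Since $[\kappa_m][L_\Omega\kappa_3]\prec N^{-2}$ for $m\ge3$, the contribution is at most $N^{-1+\epsilon}\int_0^1\E_s\phi\,ds$ plus a negligible error. By (\ref{exp1}) with $\mathcal D=1$, (\ref{use}) and Gronwall's inequality, $\E_s\phi\le2\mathsf P(A)$ up to a negligible error.

So the derivative is bounded in absolute value by $2N^{-3/4+\epsilon/2}\mathsf P(A)$ plus a negligible error. Apply this to the rotated sets and use Gronwall's inequality in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
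The data matrix has a positive density, so $\rho:=d\mathsf P/d\overline{\mathsf P}$ exists. Put $f:=\sqrt\rho\in L^2(\overline{\mathsf P})$ and $a:=N^{-3/4+\epsilon}$.

Consider the set where $\rho$ and $\rho\circ e^{u\Omega}$ differ by a factor larger than $e^{2a}$. By Lemma \ref{plane}, it has mass $O(e(\Omega)/a)$ under both densities. Therefore
\begin{equation}\label{hell}
\E_\Omega\sup_u\|f-f\circ e^{u\Omega}\|_2^2\prec N^{-3/2}.
\end{equation}

Kac's walk on $SO(q)$ rotates a uniformly chosen coordinate plane by a uniform angle. Its spectral gap is $(q+2)/(2q(q-1))$ \cite{M,CCL}. By the Peter--Weyl theorem, the corresponding inequality holds in every unitary representation. It remains valid after conjugation by a Haar rotation, which makes the plane uniformly random. If $\bar f$ is the group average of $f$, then (\ref{hell}) gives
\[
\|f-\bar f\|_2^2\prec qN^{-3/2}\le N^{-1/2}.
\]
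Hence $\|\rho-\bar f^2\|_1\prec N^{-1/4}$. The group average of $\rho$ is $1$, so also $\|1-\bar f^2\|_1\prec N^{-1/4}$. We conclude that $\|\rho-1\|_1\prec N^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $V_\eta^TV_\eta=I_k-V_\xi^TV_\xi$, the measure $\overline{\mathsf P}$ is the image of the law of $(\Lambda,V_\xi)$ under a fixed Markov kernel. Theorems \ref{thm1} and \ref{thm2} therefore give the first claim.

For log-concave noise, $w$ is bounded by the thin-shell theorem of Klartag and Lehec \cite{KL}. Given bounded $w$, absorb half of the Gaussian variance into $(\xi,\eta)$ and rescale. The new width is $2+(w-2)/(1+\sigma^2/2)^2$, which stays in a compact subset of $(0,\infty)$.

Choose two symmetric densities of variance one, each bounded above and below by multiples of the standard Gaussian density, whose values of $\Var(x^2)$ lie on either side of this compact set. A mixture of them attains the new width exactly. Its product measure has a bounded Poincar\'e constant, by bounded perturbation and tensorization. Take this product measure as the law of $\eta'$.
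\end{proof}

\section{Proof of the derivative estimate}\label{sec4}

We split the Gaussian error into two layers:
\[
Y=Z+\sqrt{t'}\,G',\qquad X=Y+\sqrt t\,G,\qquad t+t'=\sigma^2 .
\]
Here $G,G'$ are independent standard Gaussian matrices, and $t\le\sigma^2/2$ is a small constant chosen below. The layer $G$ gives part (a). The layer $G'$ gives parts (b) and (c).

The Poincar\'e inequality implies $\|f-\E f\|_{L^m}\le Cm\sqrt{C_P}\,\|\nabla f\|_{L^m}$. Using this twice gives
\begin{equation}\label{quad}
\|\eta^TA\eta-\tr A\|_{L^m}\le Cm^2C_P\|A\|_F .
\end{equation}
The only local result that we quote is rigidity under this concentration hypothesis. See \cite{FMPW}; the method is from \cite{PY}, and the log-concave case is in \cite{BX}.

\begin{proposition}\label{rigid}
Let $H$ be an $N\times q$ matrix with independent rows satisfying (A3), where $N/q\to\gamma^2>1$. Let $F$ be the Mar\v{c}enko--Pastur distribution function of ratio $\varrho:=q/N$, with support $\mathcal S:=[(1-\sqrt\varrho)^2,(1+\sqrt\varrho)^2]$. Then
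\[
\sup_x\big|\#\{\text{eigenvalues of }H^TH/N\text{ not exceeding }x\}-qF(x)\big|\prec1 .
\]
For each fixed $\delta>0$, all these eigenvalues lie within $\delta$ of $\mathcal S$ with overwhelming probability.
\end{proposition}

The proposition applies, after scaling, to the noise blocks of $Y$ and $X$. By interlacing, the counting estimate extends to $Y$ and $X$ themselves. The matrices $Z,Y,X$ have norm $O(\sqrt N)$ with overwhelming probability.

For a fixed unit vector $y$, the Gaussian error gives $\mathbb P(\|Xy\|\le c\sqrt N)\le(Cc)^N$. We have $N-p\asymp N$, so a net of size $(C'/c)^p$ shows that the smallest singular value of $X$ is at least $c\sqrt N$, for some $c>0$, with overwhelming probability. We take $t$ so small that $\sqrt t\,\|G\|\le c\sqrt N/2$ with overwhelming probability.

For $a\in I$, let $s_a,u_a,v_a$ be the singular values and vectors of $X$. Put $U=(u_a)$, $V=(v_a)$, $Q=I_N-UU^T$, and
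\[
\Pi A:=QA(I_p-VV^T).
\]
We regard $\Pi A$ as an $(N-k)\times(p-k)$ matrix from $V^\perp$ to $U^\perp$. With overwhelming probability, the singular values of $Y$ and $\Pi Y$ lie in $[c\sqrt N/2,C\sqrt N]$.

Let $\psi_c$ and $\chi_b$ be the left and right singular vectors of $\Pi Y$, chosen uniformly when they are not unique. We always complete left singular vectors to a basis by a Haar basis of the complement. This complement has dimension $N-p\asymp N$, so the added vectors have coordinates $O_\prec(N^{-1/2})$.

The family $\mathcal V$ consists of the last $q$ coordinates of the vectors
\begin{equation}\label{family}
v_a,\qquad N^{-1/2}G^Tu_a,\qquad\chi_b .
\end{equation}
We extend tensors on $\R^q$ by zero to $\R^p$, and work with the full vectors.

Given a matrix and a singular value decomposition of it, its \emph{sign group} consists of the maps $A\mapsto D_LAD_R$, where $D_L$ and $D_R$ multiply the $b$-th left and right basis vectors by the same sign $\varepsilon_b$. Such a map fixes the given matrix and preserves singular values and the standard Gaussian law. Consequently:
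\begin{itemize}
\item given $(Z,Y)$, the law of $(U,V)$ is invariant under the sign group of $Y$;
\item given $Z$, the joint law of the vectors (\ref{family}) is invariant under the sign group of $Z$.
\end{itemize}

\subsection{Delocalization}

Let $(\ell_b,f_b)$ be the eigenpairs of $Z^TZ/N$. Call $b$ \emph{inner} if $\ell_b$ is within $\delta$ of $\mathcal S$, and \emph{outer} otherwise. The constant $\delta$ is chosen in the next proof. By interlacing, there are at most $2r$ outer indices with overwhelming probability. Let
\[
\mathcal A:=\frac1{\sqrt N}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}
\]
have eigenvalues $\mu_j$, in increasing order, and eigenvectors $\mathbf v_j$ built from the singular vectors of $Y$.

\begin{lemma}\label{deloc1}
Let $f=(e_i,0)$, or let $f=(0,f_b)$ with $b$ inner. Then $\langle f,\mathbf v_j\rangle\prec N^{-1/2}$ for all $j$.
\end{lemma}

\begin{proof}
The kernel vectors have already been dealt with. Put $\mathcal G=(\mathcal A-z)^{-1}$, with $\operatorname{Re}z\in[c/2,C]$ and $\operatorname{Im}z=N^{-1+\epsilon}$. By the spectral theorem, it suffices to show that $\langle f,\mathcal Gf\rangle=O(1)$ with overwhelming probability, on a grid of such $z$.

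Put $\tau=1+t'$. By the counting estimate and integration by parts, the traces of the two diagonal blocks of $\mathcal G$, divided by $N$, equal $m_1+O_\prec(N^{-\epsilon})$ and $m_2+O_\prec(N^{-\epsilon})$. Here $m_1,m_2$ are the Mar\v{c}enko--Pastur transforms. They are bounded for our $z$, and satisfy
\[
m_1=-\frac1{z+\tau m_2},\qquad m_2=-\frac{\varrho}{z+\tau m_1}.
\]
The same estimates hold after removing a row or a column. Moreover $\|\mathcal G\|_F/N\prec N^{-\epsilon/2}$, also for these minors.

For $f=(e_i,0)$, the Schur complement formula and (\ref{quad}) give $\langle f,\mathcal Gf\rangle=m_1+o(1)$. The $r$ factor coordinates contribute only to the error.

For $f=(0,f_b)$, condition on $Z$ and use its singular bases, in which $G'$ is still standard Gaussian. Remove the $b$-th row and column. The inverse of the corresponding $2\times2$ block of $\mathcal G$ is
\[
\begin{pmatrix}-z-t'm_2&\sqrt{\ell_b}\\ \sqrt{\ell_b}&-z-t'm_1\end{pmatrix}+O_\prec(N^{-\epsilon/2}).
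\]
The displayed matrix has bounded entries and determinant $\zeta-\ell_b$, where $\zeta=(z+t'm_1)(z+t'm_2)$. With $h=\tau m_1m_2$, the equations for $m_1,m_2$ give
\[
\frac{z^2}\tau=1+\varrho+h+\frac\varrho h,\qquad\zeta=1+\varrho+\frac h\tau+\frac{\tau\varrho}h .
\]
We have $|h|<\sqrt\varrho$ throughout the upper half-plane. Indeed, $h\to0$ at infinity, and $|h|=\sqrt\varrho$ would force $z$ to be real. Since $\tau>1$ is fixed, $\zeta$ lies outside an ellipse surrounding $\mathcal S$. Choose $\delta$ so that $\operatorname{dist}(\zeta,\mathcal S)\ge2\delta$. Then the block is bounded for inner $b$.
\end{proof}

\begin{lemma}\label{deloc2}
We have $u_a(i)\prec N^{-1/2}$, $\psi_c(i)\prec N^{-1/2}$ and $(Gv_a)(i)\prec1$. For every vector $y$ in (\ref{family}) and every inner $b$, we have $\langle y,f_b\rangle\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
Let $f$ be as in Lemma \ref{deloc1}, and condition on $(Z,Y)$. The vectors $(u_a,0)$ and $(0,v_a)$, and their images under $\mathcal A$, have bounded norm and are invariant in law under the sign group of $Y$. By Hoeffding's inequality, their inner products with $f$ are $O_\prec(N^{-1/2})$. Together with
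\begin{equation}\label{Gv}
\sqrt t\,Gv_a=s_au_a-Yv_a,\qquad\sqrt t\,G^Tu_a=s_av_a-Y^Tu_a,
\end{equation}
this proves all the claims except those for $\psi_c$ and $\chi_b$.

Let $\mathbf x=(\psi_{b'},\chi_{b'})$ be a singular pair of $\Pi Y/\sqrt N$, with singular value $s\ge c/2$. Then $\beta:=(\mathcal A-s)\mathbf x$ belongs to $\mathcal W:=\operatorname{range}U\oplus\operatorname{range}V$, which has dimension $2k$.

Let $J$ be an interval of indices on which $\mu_j$ is positive, zero or negative throughout, and let $P_J$ be the projection on the span of $(\mathbf v_j)_{j\in J}$. The space $P_J\mathcal W$ is invariant in law under independent sign changes of these vectors. Apply Hoeffding's inequality to an orthonormal basis of this space, and take a union bound over $J$. This gives
\begin{equation}\label{interval}
|\langle f,P_J\beta\rangle|\prec N^{-1/2}\|P_J\beta\|,\qquad\text{simultaneously for all }\beta\in\mathcal W\text{ and all }J .
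\end{equation}

Now expand $\langle f,\mathbf x\rangle$ in the basis $\mathbf v_j$. By the counting estimate, only $O_\prec(1)$ indices have $|\mu_j-s|\le1/N$. They contribute $O_\prec(N^{-1/2})$. Divide the other indices into $O(\log N)$ intervals $J$ of the above type, on each of which $\mu_j-s$ has constant sign and varies by a factor of at most two. There $\langle\mathbf x,\mathbf v_j\rangle=\langle\beta,\mathbf v_j\rangle/(\mu_j-s)$. By summation by parts and (\ref{interval}), the contribution of $J$ is
\[
O_\prec\Big(\frac{N^{-1/2}\|P_J\beta\|}{\min_{j\in J}|\mu_j-s|}\Big)=O_\prec\big(N^{-1/2}\|P_J\mathbf x\|\big).
\]
Hence $\langle f,\mathbf x\rangle\prec N^{-1/2}$.
\end{proof}

\subsection{Conditioning on the output and proof of part (a)}

For matrices $E_1,\dots,E_d$, define the Hermite polynomial
\[
\He_d(G)[E_1\otimes\dots\otimes E_d]:=\sum\ \prod_{\{l,l'\}\text{ matched}}\big(-\langle E_l,E_{l'}\rangle\big)\prod_{l\text{ unmatched}}\langle G,E_l\rangle ,
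\]
where the sum is over partial matchings of $\{1,\dots,d\}$. Extend it linearly to all tensors.

Let $\mathcal F_0$ be generated by $Z,Y,\Omega,U,V$, the numbers $(s_a)_{a\in I}$ and the bases $\psi,\chi$. Let $\mathcal F$ be generated by $\mathcal F_0$ and all singular values of $X$. The output is $\mathcal F$-measurable.

\begin{lemma}\label{cond}
Given $\mathcal F$, the law of $\Pi G$ is invariant under the sign group of $\Pi Y$. Moreover, if $T$ is an $\mathcal F_0$-measurable tensor of fixed order $m$ on the range of $\Pi$, then $\He_m(G)[T]\prec\|T\|_F$.
\end{lemma}

\begin{proof}
Write $X=\sum_{a\in I}s_au_av_a^T+M$, with $M=\Pi X$. In singular value coordinates, Lebesgue measure has density proportional to $\prod_as_a^{N-p}\prod_{a<b}|s_a^2-s_b^2|$. Compare this with the same formula for $(N-k)\times(p-k)$ matrices. It shows that, given $\mathcal F_0$, the density of $M$ is proportional to
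\begin{equation}\label{density}
e^{-\|M-\Pi Y\|_F^2/2t}\,\mathcal J(M),\qquad\mathcal J(M):=\prod_{a\in I}|\det(s_a^2-M^TM)|,
\end{equation}
multiplied by the indicator that the $s_a$ have the prescribed ranks. The sign group of $\Pi Y$ preserves this density and the singular values of $M$. This proves the first claim.

For the second claim, we may choose $I$ uniformly among the ordered $k$-tuples of distinct indices. This changes failure probabilities by a factor of at most $p^k$, and it removes the indicator. Put $X'=Y+\sqrt t\,G''$, with $G''$ a fresh Gaussian matrix, and $M'=\Pi X'$. By (\ref{density}), the conditional law of $M$ has density $\mathcal J/\E''\mathcal J(M')$ with respect to that of $M'$, where $\E''$ averages over $G''$. We claim that, for every $\epsilon'>0$,
\begin{equation}\label{ratio}
\mathcal J(M)\le\exp(N^{\epsilon'})\,\E''\mathcal J(M')\qquad\text{with overwhelming probability.}
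\end{equation}

The matrices $X$ and $X'$ have the same law. By Proposition \ref{rigid} and interlacing, the counting functions of the squared singular values of $M$ and $M'$ differ by $O_\prec(1)$, uniformly. The function $x\mapsto\log\max(|s_a^2-x|,N^{-C})$ has total variation $O(\log N)$ on $[0,N^2]$. So its sums over the two lists differ by $O_\prec(1)$. The truncation can only increase the sum for $M$.

With conditional probability at least $3/4$, the truncation does not affect the sum for $M'$, provided $C$ is large. To see this, let $s'$ be the $b$-th singular value of $M'$. Multiplying the Gaussian matrix $M'$ by $1+u$ changes its law by at most $|u|N^{C_1}$ in total variation. With $\alpha=N^{-C_1-7}$, the events
\[
\{|(1+3l\alpha)s'-s_a|\le\alpha s_a\},\qquad0\le l<N^3,
\]
are disjoint, and their probabilities differ by at most $3N^{-4}$. So the event with $l=0$ has probability $O(N^{-3})$. Take a union bound over $a$ and $b$.

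Thus, with overwhelming probability, $\mathcal J(M)\le\frac12\exp(N^{\epsilon'})\mathcal J(M')$ holds with conditional probability at least $1/2$. This proves (\ref{ratio}).

Under the Gaussian law, the event $|\He_m[T]|>N^\epsilon\|T\|_F$ has probability at most $C\exp(-cN^{2\epsilon/m})$. Use (\ref{ratio}) with $\epsilon'<2\epsilon/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}(a)]
Let $\widetilde T$ be the image of $T$ under the maps $y\mapsto e_{i_l}y^T$ in the $l$-th slot. Gaussian integration by parts in $G$ gives the stated identity, with
\[
\Gamma=t^{-d/2}\,\E\big[\He_d(G)[\widetilde T]\,\big|\,\mathcal F\big].
\]
The second moment bound is immediate. It remains to prove $\Gamma\prec\delta_N$.

Let $\Pi^\perp=1-\Pi$. Since the two projections have orthogonal ranges,
\[
\He_d(G)\Big[\bigotimes_lE_l\Big]=\sum_{J\subset\{1,\dots,d\}}\He_{|J|}(G)\Big[\bigotimes_{l\in J}\Pi E_l\Big]\,\He_{d-|J|}(G)\Big[\bigotimes_{l\notin J}\Pi^\perp E_l\Big].
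\]
For $E_l=e_{i_l}y_l^T$, the last factor is a sum of products of the forms
\begin{align*}
\langle G,\Pi^\perp(e_iy^T)\rangle&=\sum_au_a(i)\langle G^Tu_a,y\rangle+\sum_a(e_i^TQGv_a)\langle v_a,y\rangle,\\
\langle\Pi^\perp(e_iy^T),\Pi^\perp(e_{i'}y'^T)\rangle&=(UU^T)_{ii'}\langle y,y'\rangle+Q_{ii'}\langle V^Ty,V^Ty'\rangle .
\end{align*}
These forms are $\mathcal F_0$-measurable by (\ref{Gv}). By Lemma \ref{deloc2}, we have $\sqrt N\,u_a(i)\prec1$, $e_i^TQGv_a\prec1$ and $(UU^T)_{ii'}\prec N^{-1}$. Expand $\langle y,y'\rangle$ in the orthonormal basis formed by the $v_a$ and $\chi_b$. The last factor then becomes a linear combination of tensor products of the vectors (\ref{family}), whose coefficients have absolute sum $O_\prec(1)$.

Contract $T$ with this factor in the slots outside $J$. We obtain an $\mathcal F_0$-measurable tensor $T^J$, of order $m=|J|$, with $T^J(\chi_{b_1},\dots,\chi_{b_m})\prec\delta_N$ for all indices. The case $m=0$ is now done. For $m\ge1$, the remaining Hermite polynomial is evaluated on
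\[
\sum_{\mathbf c,\mathbf b}\Big(\prod_{l\in J}\psi_{c_l}(i_l)\Big)\,T^J\big((\chi_{b_l})_{l\in J}\big)\bigotimes_{l\in J}\psi_{c_l}\chi_{b_l}^T .
\]

By the first part of Lemma \ref{cond}, averaging this tensor over the sign group of $\Pi Y$ does not change the conditional expectation. The average keeps only the terms in which every value occurs an even number of times among the $2m$ indices $(\mathbf c,\mathbf b)$. There are $O(N^m)$ such terms. They are orthogonal, and each has coefficient $O_\prec(N^{-m/2}\delta_N)$ by Lemma \ref{deloc2}. So the averaged tensor has Frobenius norm $O_\prec(\delta_N)$.

By the second part of Lemma \ref{cond}, its Hermite polynomial is $O_\prec(\delta_N)$. Its second moment is polynomially bounded, so Markov's inequality transfers this bound to the conditional expectation.
\end{proof}

\subsection{Random tensor contractions and proof of parts (b) and (c)}

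\begin{lemma}\label{chaos}
Let $\zeta_1,\dots,\zeta_n\in\R^l$, with $n\le N$, be i.i.d.\ with a fixed centered law having all moments. Let $y_a=\sum_i\zeta_{ia}B_ae_i$, where the $B_a$ are deterministic matrices with $\|B_a\|\le N^{-1/2}$. Let $T$ be a deterministic tensor of order $d\ge l$.
\begin{itemize}
\item[(i)] $\|T(y_1,\dots,y_l,\cdot)\|_F\prec N^{-l/4}\|T\|_F$.
\item[(ii)] $\|T(y_1,\cdot)\|_F\prec N^{-1/2}\|T\|_F$. If $d\ge3$, then $\|T(y_1,\cdot)\|_{\op}\prec N^{-1/2}\|T\|_{\op}$.
\item[(iii)] If $d>l\ge2$ or $l\ge4$, then
\[
\|T(y_1,\dots,y_l,\cdot)\|_F\prec N^{-l/4}\big(\|T\|_{\op}+N^{-1/2}\|T\|_F\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For Hilbert space valued polynomials of bounded degree in the $\zeta_i$, all higher moments are controlled by the second. So for the Frobenius bounds it suffices to estimate second moments. Absorb the matrices $\sqrt N\,B_a$ into $T$. This increases neither norm, and leaves a factor $N^{-l/2}$.

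By the moment-cumulant formula, the second moment is a sum, with bounded coefficients, over partitions without singletons of the $2l$ contracted slots of two copies of $T$. Indices within a block are set equal. Call a block internal if it lies within one copy. By Cauchy--Schwarz, each term is at most a product of two norms, one for each copy. Each is the Frobenius norm of $T$ after every internal block $J$ of that copy is contracted with $\sum_ie_i^{\otimes|J|}$. This last tensor has norm at most $\sqrt N$.

A copy has $j\le l/2$ internal blocks, so its norm is at most $N^{j/2}\|T\|_F$. This proves (i) and the first part of (ii).

For (iii), there are three cases.
\begin{itemize}
\item If $j=0$, the norm is at most $\|T\|_F\le N^{l/4}N^{-1/2}\|T\|_F$.
\item If $j\ge1$ and no block contains all $d$ slots, split the slots into one internal block and the rest. This gives $N^{j/2}\|T\|_{\op}$.
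\item If one block contains all $d$ slots, then $l=d\ge4$, and the norm is at most $N\|T\|_{\op}\le N^{l/4}\|T\|_{\op}$.
\end{itemize}

For the second part of (ii), flatten $T(B_1e_i,\cdot)$ into a matrix $M_i$. Both $\|\sum M_iM_i^T\|$ and $\|\sum M_i^TM_i\|$ are at most $N^{-1}\|T\|_{\op}^2$. Now use symmetrization, the bound $\max_i|\zeta_{i1}|\prec1$, and the tail bound for matrix Rademacher series \cite{T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{key}(b) and (c)]
Expand each vector in (\ref{family}) in the basis $(f_b)$, and separate inner from outer indices.

By invariance under the sign group of $Z$, we may write the inner parts as $\sum_b\varepsilon_bc_bf_b$. The signs are common to all the vectors, and are independent of $Z$ and of the coefficients. Lemma \ref{deloc2} gives $c_b\prec N^{-1/2}$. So, conditionally on $Z$ and the coefficients, Lemma \ref{chaos} applies to the inner parts.

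For an outer index, write $f_b=(f',f'')\in\R^r\times\R^q$. The eigenvalue equation gives
\[
f''=B(\ell_b)\,\Xi f',\qquad B(\ell):=N^{-1}(\ell-H^TH/N)^{-1}H^T .
\]
By Proposition \ref{rigid}, with overwhelming probability $\|B(\ell)\|=O(N^{-1/2})$ for all $\ell$ at distance at least $\delta$ from $\mathcal S$. So the noise coordinates of an outer part form a combination, with coefficients $O_\prec(1)$, of boundedly many vectors $B(\ell)\Xi e_a$. Since $\Xi$ is independent of $H$, Lemma \ref{chaos} applies to these vectors conditionally on $H$. A net of polynomial size makes its bounds simultaneous in the bounded parameters $\ell$.

By multilinearity, it suffices to contract $T$ first with $l_o$ vectors of outer type, which gives a $Z$-measurable tensor, and then with $l_i=l-l_o$ inner parts. Part (b) follows from (i) and (ii) of Lemma \ref{chaos}.

In part (c) we have $\|T\|_F\prec\sqrt N$, and either $l=d-1\ge2$ or $l=d\ge5$. We must obtain the bound $N^{-l/4}$.
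\begin{itemize}
\item If $l_o=0$, use (iii).
\item If $l_o\ge2$, use (iii) for the outer vectors and then (i) for the inner ones.
\item If $l_o=1$, then by (ii) the first contraction has Frobenius norm $O_\prec(1)$ and operator norm $O_\prec(N^{-1/2})$. Apply (ii) to it if $l_i=1$, and (iii) otherwise.
\end{itemize}
A union bound over the polynomially many choices of vectors completes the proof.
\end{proof}

\section{Conclusion}\label{sec5}

We considered spiked data whose isotropic noise satisfies a Poincar\'e inequality and which carry a fixed Gaussian measurement error. The joint law of the whole spectrum and of finitely many whole eigenvectors depends, asymptotically in total variation, on the first four moment tensors of the noise only. If the factors are symmetric or the third moments of the noise vanish, these tensors reduce to the single number $\Var\|\eta\|^2$, and the noise part of the eigenvectors is rotation invariant. In that case no statistic of the output can asymptotically distinguish log-concave noise from suitable i.i.d.\ noise.

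The proofs use the Gaussian error and the independence of factors and noise in an essential way. When both the factors and the noise are skewed, only Theorems \ref{thm1} and \ref{thm3} apply. We do not claim that the rate $N^{-1/4}$ is optimal.

\begin{thebibliography}{99}
\bibitem{BY} \textsc{Z. D. Bai, J. F. Yao}, \textit{Central limit theorems for eigenvalues in a spiked population model}, Ann. Inst. H. Poincar\'e Probab. Statist. 44, 2008.
\bibitem{BZ} \textsc{Z. D. Bai, W. Zhou}, \textit{Large sample covariance matrices without independence structures in columns}, Statistica Sinica 18, 2008.
\bibitem{BBP} \textsc{J. Baik, G. Ben Arous, S. P\'ech\'e}, \textit{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. 33, 2005.
\bibitem{BS} \textsc{J. Baik, J. W. Silverstein}, \textit{Eigenvalues of large sample covariance matrices of spiked population models}, J. Multivariate Anal. 97, 2006.
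\bibitem{BDWW} \textsc{Z. Bao, X. Ding, J. Wang, K. Wang}, \textit{Statistical inference for principal components of spiked covariance matrices}, Ann. Statist. 50, 2022.
\bibitem{BX} \textsc{Z. Bao, X. Xu}, \textit{Extreme eigenvalues of log-concave ensemble}, arXiv:2212.11634.
\bibitem{BKYY} \textsc{A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin}, \textit{On the principal components of sample covariance matrices}, Probab. Theory Related Fields 164, 2016.
\bibitem{CCL} \textsc{E. Carlen, M. C. Carvalho, M. Loss}, \textit{Determination of the spectral gap for Kac's master equation and related stochastic evolution}, Acta Math. 191, 2003.
\bibitem{CL} \textsc{G. Chen, X. Lyu}, \textit{Tracy--Widom law for sample covariance matrices under quadratic form concentration}, arXiv:2610.41416.
\bibitem{ChLi} \textsc{X. Chen, S. Li}, \textit{Low-degree hardness rules out eigenvalue tests but not eigenvector tests}, arXiv:2611.34728.
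\bibitem{FMPW} \textsc{Z. Fan, R. Ma, E. Paquette, Z. Wang}, \textit{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.
\bibitem{F} \textsc{M. Fathi}, \textit{Higher-order Stein kernels for Gaussian approximation}, Studia Math. 256, 2021.
\bibitem{J} \textsc{I. Johnstone}, \textit{On the distribution of the largest eigenvalue in principal components analysis}, Ann. Statist. 29, 2001.
\bibitem{K} \textsc{B. Klartag}, \textit{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inveniendi Analytica, 2023.
\bibitem{KL} \textsc{B. Klartag, J. Lehec}, \textit{Thin-shell bounds via parallel coupling}, arXiv:2507.15495.
\bibitem{M} \textsc{D. Maslen}, \textit{The eigenvalues of Kac's master equation}, Math. Z. 243, 2003.
\bibitem{PP} \textsc{A. Pajor, L. Pastur}, \textit{On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution}, Studia Math. 195, 2009.
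\bibitem{P} \textsc{D. Paul}, \textit{Asymptotics of sample eigenstructure for a large dimensional spiked covariance model}, Statistica Sinica 17, 2007.
\bibitem{PY} \textsc{N. Pillai, J. Yin}, \textit{Universality of covariance matrices}, Ann. Appl. Probab. 24, 2014.
\bibitem{S} \textsc{D. Shi}, \textit{Asymptotic joint distribution of extreme sample eigenvalues and eigenvectors in the spiked population model}, arXiv preprint, April 2013.
\bibitem{TV} \textsc{T. Tao, V. Vu}, \textit{Random matrices: universality of local eigenvalue statistics}, Acta Math. 206, 2011.
\bibitem{T} \textsc{J. A. Tropp}, \textit{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12, 2012.
\bibitem{A1} \textit{Sample covariance matrices under quadratic-form concentration: An anisotropic local law and Tracy--Widom fluctuations at a random edge}, arXiv:2612.24223.
\bibitem{A2} \textit{Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data}, arXiv:2612.21535.
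\end{thebibliography}

\end{document}
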